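# Load Balancing with Item Fragmentation and More Items than Bins: Tight Bounds under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In Load Balancing with Item Fragmentation, $N$ items of total size $W$ are cut into integer fragments and spread over $B$ bins whose loads differ by at most one. The goal is to minimize the largest number of fragments in a bin. The problem is NP-hard [Kobert et al., 2014], but solvable in linear time when $N\le B$ [Bals et al., 2026].

We determine how far exact solvability extends beyond that range. With every pair $(N,B)$ we associate an exponent $E$. It equals $0$ if $N\le B$ or $B$ divides $N-1$; it equals $d\log(2N/d)$, where $d=2B-N$, if $B+2\le N\le 2B$; and it equals $N$ otherwise. We solve the problem in time $2^{O(E)}$ times a polynomial. Conversely, every 3-CNF formula with at most $E/1320$ clauses can be encoded with exactly $N$ items and $B$ bins. Under the Exponential Time Hypothesis (ETH), the exponent is therefore optimal up to a constant factor along every sufficiently regular sequence of pairs with $E=\omega(\log N)$.

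The logarithm in the middle range is caused by rounding the loads. If $B$ divides $W$, the right exponent there is $d$, so the problem is fixed-parameter tractable in $d$. In general it is W[1]-hard in $d$, even for unary sizes. We also give a corresponding classification for pseudo-polynomial time, and an $O(N)$-time $(\mathrm{OPT}+1)$-approximation for all $N$ and $B$.

## 1 Introduction

When divisible jobs are spread evenly over processors, each processor typically pays a setup cost for every job it touches. Kobert et al. [KFAS14] modeled this situation for phylogenetic likelihood computations, where the jobs are the partitions of a sequence alignment. They asked for a perfectly balanced assignment in which no processor touches many jobs, and showed that an optimal one is NP-hard to find. Bals et al. [BFK+26] recently showed that linear time suffices when there are at least as many processors (bins) as jobs (items).

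Their condition ignores the item sizes and depends only on the pair $(N,B)$, which we call the *shape* of the instance. Which other shapes are easy, and how hard are the rest?

In this paper, we give matching algorithms and reductions for all shapes. The difficulty turns out not to be monotone in $N$. It jumps from linear to exponential between $N=B+1$ and $N=B+2$, and then falls gradually to polynomial at $N=2B$. It is linear again at $N=2B+1$, and exponential from then on, except at $N=3B+1,4B+1,\dots$. Just below $N=2B$, it also matters whether the loads are exactly equal or differ by one unit.

**Related work.** Filling equal bins with two fragments each is the basis of the alias method [Wal77, Vos91]. For equal loads, it is folklore that two fragments suffice when $N=B+1$, and that $N=B+2$ amounts to a subset-sum question. Both facts underlie the olympiad task [NOI20], and we claim no novelty for them.

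Chung et al. [CGMV06] proved strong NP-hardness of packing splittable items with two parts per bin, and studied packings through their connected components. Epstein and van Stee [EvS11] proved strong NP-hardness for every fixed number $k\ge3$ of parts, using full bins and $N=kB$. Jaykrishnan and Levin [JL22] gave an efficient approximation scheme for minimizing the largest load under such a bound. Bismuth et al. [BMSS22] found a sharp tractability threshold when the total number of split jobs is bounded instead.

For unsplittable items, ETH-based bounds are known in terms of the number of items [JLL16] and of the number of bins [JKMS13, BDW26]. These results concern particular families of instances. To our knowledge, neither a classification of all shapes nor the effect of rounding was known.

### 1.1 Formal Problem Definition and Our Contribution

> **Load Balancing with Item Fragmentation (LBIF)**
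>
> **Input:** Positive integers $s_1,\dots,s_N$ with sum $W$, and a number $B$ of bins.
>
> **Output:** A nonnegative integer $N\times B$ matrix with row sums $s_i$ and column sums in $\{\lfloor W/B\rfloor,\lceil W/B\rceil\}$ that minimizes the *combinatorial load*, i.e., the largest number of nonzero entries in a column.

We write $\mathrm{OPT}$ for the optimal value and $|I|$ for the bit length of an instance. An instance is *divisible* if $B\mid W$. Logarithms are binary. As in [BFK+26], bounds of $O(N)$ count arithmetic operations at unit cost. Our starting point is the following result.

**Theorem 1.1 (Bals et al. [BFK+26]).** *If $N\le B$, then $\mathrm{OPT}\le2$, and a compactly encoded optimal assignment can be computed in $O(N)$ time.*

Throughout, let
$$k=\lceil N/B\rceil,\qquad c=N-(k-1)B,\qquad d=kB-N .$$
Then $c\ge1$, $d\ge 0$, $c+d=B$, and $N=kc+(k-1)d$. Counting items gives $\mathrm{OPT}\ge k$. The number $d$ counts the fragments that can be spared at combinatorial load $k$.

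**Theorem 1.2.** *For all $N$ and $B$, an assignment with combinatorial load at most $k+1$ can be computed in $O(N)$ time. If $N>B$ and $c=1$, then combinatorial load $k$ is attained in $O(N)$ time.*

This improves the $O(N\log N)$ time of the $(\mathrm{OPT}+1)$-approximation in [BFK+26]. It remains to decide between $k$ and $k+1$. We measure the cost of this decision by three quantities: $E$ for general instances, $E_0$ for divisible instances, and $\kappa$ for pseudo-polynomial algorithms. We read $d\log(2N/d)$ as $0$ when $d=0$.

| Shape | $E$ | $E_0$ | $\kappa$ |
|---|---|---|---|
| $k=1$ or $c=1$ | $0$ | $0$ | $0$ |
| $k=2$ and $c\ge2$ | $d\log(2N/d)$ | $d$ | $\min\{c-1,d\}$ |
| $k\ge3$ and $c\ge2$ | $N$ | $N$ | $c-1$ |

Our main result applies to each individual shape and needs no complexity assumption.

**Theorem 1.3.**

*(a) LBIF can be solved in $2^{O(E)}|I|^{O(1)}$ time.*

*(b) Given a shape $(N,B)$ and a 3-CNF formula with $n$ clauses, where $1\le n\le E/1320$, one can construct in $N^{O(1)}$ time an instance of that shape such that $\mathrm{OPT}=k$ if and only if the formula is satisfiable.*

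*(c) For divisible instances, (a) and (b) hold with $E_0$ in place of $E$.*

In phylogenetics, $W$ is the length of an alignment held in memory, so pseudo-polynomial time is also of interest.

**Theorem 1.4.**

*(a) LBIF can be solved in $W^{O(\kappa)}|I|^{O(1)}$ time.*

*(b) There are a computable function $f$ and a constant $C$ with the following property. Given an $n$-vertex graph, an integer $h\ge2$, and a shape with $\kappa\ge f(h)$ and $N\ge f(h)n^C$, one can construct in $N^{O(1)}$ time an instance of that shape with $W=N^{O(1)}$ such that $\mathrm{OPT}=k$ if and only if the graph has an $h$-clique.*

Taking $k=2$ and $d=f(h)$ shows that LBIF with $N\le 2B$ is W[1]-hard in $2B-N$, even for unary sizes. By Theorem 1.3(c), the divisible case is fixed-parameter tractable in this parameter, even for binary sizes.

By [IPZ01], ETH provides an $\varepsilon>0$ such that 3-SAT with $n$ clauses has no $O(2^{\varepsilon n})$-time algorithm. Call a sequence of shapes $(N_i,B_i)$ *explicit* if $N_i$ is increasing and the $i$-th shape is computable in $N_i^{O(1)}$ time.

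**Corollary 1.5.** *Assume ETH.*

*(i) If an explicit sequence satisfies $E(N_i,B_i)=\omega(\log N_i)$ and $E(N_{i+1},B_{i+1})=O(E(N_i,B_i))$, then LBIF on these shapes has no $2^{o(E)}|I|^{O(1)}$-time algorithm. The same holds for divisible instances with $E_0$.*

*(ii) There is a $\delta>0$ such that, for every sufficiently large fixed $d$, LBIF with $N=2B-d$ has no $O(|I|^{\delta d})$-time algorithm.*

*(iii) If an explicit sequence satisfies $N_{i+1}=N_i^{O(1)}$ and $\kappa(N_i,B_i)\to\infty$, then LBIF on these shapes has no pseudo-polynomial algorithm.*

*Proof.* Consider a formula with $n$ clauses.

(i) The first shape with $E\ge1320n$ has $E=O(n)$, and hence $N=2^{o(n)}$. Theorem 1.3(b) would then decide the formula in $2^{o(n)}$ time. For divisible instances, use Theorem 1.3(c).

(ii) Apply Theorem 1.3(b) with $B=d(2^{\lceil1320n/d\rceil}+1)$ and $N=2B-d$. For fixed $d$, the construction takes $O(2^{C'n/d})$ time, where $C'$ is an absolute constant. With $\delta=\varepsilon/C'$ and $d\ge1/\delta$, the formula would be decided in $O(2^{\varepsilon n})$ time.

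(iii) Fix $h$ and split the clauses evenly into $h$ blocks. Create a vertex for each satisfying assignment of each block, and join consistent assignments of different blocks. This graph has at most $n'=h8^{\lceil n/h\rceil}$ vertices, and it has an $h$-clique exactly if the formula is satisfiable. For large $n$, Theorem 1.4(b) applies to the first shape with $N_i\ge f(h)(n')^C$. A pseudo-polynomial algorithm would give time $O(2^{C''n/h})$ with $C''$ independent of $h$. This is impossible for large $h$. ∎

For example, under ETH and up to polynomial factors, $N=B+2$ and $N=B^2$ both take time $2^{\Theta(N)}$. The shapes $N=2B-\lfloor\log B\rfloor$ take time $2^{\Theta(\log^2N)}$, although their divisible instances are solvable in polynomial time.

### 1.2 Paper Organization and Overview of the Proofs

Section 2 proves Theorem 1.2. Section 3 shows that, for $N>B$, we have $\mathrm{OPT}=k$ exactly if the items split into $c$ groups that can be packed separately. The remaining upper bounds follow from this. Section 4 gives the reductions that produce divisible instances. Section 5 uses a parity argument on the rounded loads to obtain the additional logarithmic factor. Section 6 treats small sizes, and Section 7 concludes.

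By Theorem 1.1, we assume from now on that $N>B$, so $k\ge2$. We write $\ell=\lceil W/B\rceil$, and $s(G)$ for the total size of a set $G$ of items. Since the loads sum to $W$, an assignment is balanced if and only if all loads lie in $\{\ell-1,\ell\}$.

## 2 Combinatorial Load at Most $k+1$

Let $r\ge2$. Consider $m\ge1$ bins with target loads in $\{\ell-1,\ell\}$, and at most $(r-1)m+1$ items whose total size equals the total target load. We extend the pairing of small and large items in [Vos91] and [BFK+26, Algorithm 2] to blocks of items.

### 2.1 The Algorithm

Add items of size zero until there are $(r-1)m+1$ items. Set one item $z$ aside, and divide the others into $m$ blocks of $r-1$ items. A block is *light* if its size is at most $\ell-1$, and *heavy* otherwise. While there are blocks of both kinds, repeat the following steps.

1. List the items of a light block, followed by those of a heavy block. Find the first window of $r-1$ consecutive items whose size is at least $\ell$. Let $j$ be its last item, and let $P$ be the window that starts one position earlier.
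2. Take an empty bin, say with target load $\lambda$. Fill it with $P$ and a fragment of $j$ of size $\lambda-s(P)$.
3. Reduce $s_j$ accordingly. Replace the two blocks by one block consisting of their $r-1$ items outside $P$.

Finally, put one remaining block into each empty bin, and top these bins up with fragments of $z$.

### 2.2 Analysis

**Lemma 2.1.** *The algorithm meets all target loads with at most $r$ fragments per bin, in $O(rm)$ time.*

*Proof.* The first window in Step 1 is light and the last is heavy, so $j$ and $P$ exist. We have $s(P)\le\ell-1\le\lambda\le\ell\le s(P)+s_j$, so Step 2 is possible.

Two invariants are maintained: there are as many blocks as empty bins, and the remaining size, including $z$, equals the remaining target load. If all blocks are light when the loop ends, then each fits into any bin. If all are heavy, the invariants force every block size and every remaining target load to equal $\ell$. In both cases, $z$ fills the residual space exactly. Each bin receives at most $r$ fragments and is handled in $O(r)$ time. ∎

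Since $N\le kB<2N$, Lemma 2.1 with $m=B$ and $r=k+1$ proves the first claim of Theorem 1.2. If $c=1$, we can take $r=k$, which proves the second.

## 3 Combinatorial Load Exactly $k$

A *group of order* $m\ge1$ is a set $G$ of items with
$$|G|=(k-1)m+1\qquad\text{and}\qquad m(\ell-1)\le s(G)\le m\ell .$$
In a partition of all items into $c$ groups, the orders sum to $(N-c)/(k-1)=B$. If the instance is divisible, every group of such a partition therefore satisfies $s(G)=m\ell$.

**Lemma 3.1.** *We have $\mathrm{OPT}=k$ if and only if the items can be partitioned into $c$ groups. Such a partition yields an optimal assignment in $O(N)$ time.*

*Proof.* ($\Leftarrow$) Give each group $G$ of order $m$ its own $m$ bins, with target loads in $\{\ell-1,\ell\}$ that sum to $s(G)$. Apply Lemma 2.1 with $r=k$.

($\Rightarrow$) Join each item to the bins that contain a fragment of it. A component with $n$ items and $m$ bins has between $n+m-1$ and $km$ edges. Hence its *excess* $n-(k-1)m$ is at most $1$. The excesses sum to $c$, so at least $c$ components have excess $1$. Each of these contains a bin, because sizes are positive.

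Keep $c-1$ of them and unite all other components. The union also has excess $1$ and contains a bin. In each of the $c$ resulting parts, the items fill exactly the bins of that part, so they form a group. ∎

By Theorem 1.2, an exact algorithm only has to search for such a partition, and only when $c\ge2$.

*Proof of Theorem 1.3(a).* Dynamic programming over subsets finds a partition of $u$ given items into a given number of groups, if one exists, in $3^u|I|^{O(1)}$ time. This settles $k\ge3$.

Let $k=2$. A partition into $c$ groups satisfies $\sum_G(|G|-2)=N-2c=d$. Thus at most $3d$ items lie in groups with more than two items. We try every set $U$ of at most $3d$ items. We test by perfect matching whether the other items split into two-item groups, and by dynamic programming whether $U$ splits into $c-(N-|U|)/2$ groups. For $d=0$, this is a single matching computation. For $d\ge1$, the time is $|I|^{O(1)}$ times
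$$\sum_{u\le3d}\binom Nu3^u\le\Big(\frac Nd\Big)^{3d}\Big(1+\frac{3d}N\Big)^N\le\Big(\frac{eN}d\Big)^{3d}=2^{O(E)}.\qquad∎$$

*Proof of the upper bound in Theorem 1.3(c).* Only $k=2$ needs attention, and we use a standard exchange argument. Suppose that $c\ge2$ and that two items satisfy $s_i+s_j=\ell$. Given a partition into $c$ groups, choose distinct groups $G,G'$, of orders $m,m'$, whose union contains $i$ and $j$. They can be replaced by $\{i,j\}$ and $(G\cup G')\setminus\{i,j\}$, since the latter set has $m+m'$ items and size $(m+m'-1)\ell$.

Deleting $i$, $j$, and one bin therefore gives an equivalent instance with the same $k$, $d$, and $\ell$, and with $c$ reduced by one. Repeat this as long as possible. If $c$ reaches $1$, then $\mathrm{OPT}=2$. Otherwise, no partition can use a two-item group. In that case, either at most $3d$ items remain and we use dynamic programming, or no partition exists. ∎

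*Proof of Theorem 1.4(a).* If $k=2$ and $\kappa=d$, use Theorem 1.3(a) and $N\le W$. Otherwise $c=\kappa+1\le2\kappa$. Process the items one by one, recording the cardinality and size of each of the $c$ parts. This dynamic program has at most $((N+1)(W+1))^c$ states. ∎

## 4 Lower Bounds with Equal Loads

An instance of *three-dimensional matching* (3DM) consists of three classes $U_0,U_1,U_2$ of equal size and $\mu$ triples, each with one element from each class. We assume that every element lies in a triple. The question is whether some triples form a *perfect matching*, covering each element exactly once.

The next lemma is known. We include the construction of [GJ79], with the three-copy device used in [Kan91], to fix the constant.

**Lemma 4.1.** *A 3-CNF formula with $n$ clauses can be turned in polynomial time into an equivalent 3DM instance with $\mu\le33n$.*

*Proof.* For a variable with $o$ occurrences and each $i\in\mathbb Z_o$, create $\alpha_i\in U_0$, $\beta_i\in U_1$, two *tips* $z_i,\bar z_i\in U_2$, and the triples $\{\alpha_i,\beta_i,z_i\}$ and $\{\alpha_{i+1},\beta_i,\bar z_i\}$. An exact cover of the $\alpha_i$ and $\beta_i$ leaves free either all $z_i$ (true) or all $\bar z_i$ (false).

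For each clause, create an element of $U_0$ and an element of $U_1$. For each of its literals, form a triple from these two elements and the tip of that occurrence: $z_i$ if it is positive, and $\bar z_i$ if it is negated. The formula is satisfiable exactly if disjoint triples cover all non-tips.

Take three copies of this structure, with the classes shifted cyclically by $0$, $1$, and $2$. For each tip, add the triple of its three copies. A perfect matching restricts to a cover of the non-tips in each copy. Conversely, using the same cover in all copies leaves a set that the new triples cover exactly. There are $11$ triples per occurrence. ∎

We encode vectors as integers using the following fact, which is proved by repeatedly reducing modulo $Q$.

**Observation 4.2.** *If integers $z_0,\dots,z_t$ satisfy $\sum_i z_iQ^i=0$ and $|z_i|<Q$ for all $i<t$, then all $z_i$ are zero.*

In particular, number the elements of a 3DM instance, and put
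$$w(T)=\sum_{v\in T}(\mu+1)^v,\qquad w^*=\sum_v(\mu+1)^v .$$
A set of triples is a perfect matching exactly if its weights $w(T)$ sum to $w^*$.

### 4.1 The Construction

An instance of *Target Partition* consists of a list of integers $x_i$, called *tokens*, integer *targets* $\tau_1,\dots,\tau_p$, and positive *quotas* $n_1,\dots,n_p$. The quotas sum to the number of tokens, and $\sum_j\tau_j=\sum_ix_i$. The task is to partition the tokens so that part $j$ has $n_j$ tokens and sum $\tau_j$. A version without quotas serves a similar purpose in [BDW26]. Let $A=1+\sum_i|x_i|+\sum_j|\tau_j|$.

**Lemma 4.3.** *Suppose that $p\le c$ and that all quotas are at most $(k-1)\lceil(d+1)/p\rceil$. In time polynomial in $N$ and $\log A$, one can construct a divisible instance of shape $(N,B)$ with $W=O(N^2A)$ such that $\mathrm{OPT}=k$ exactly if the Target Partition instance is solvable.*

*Proof.* Let $m_j=\lceil(d+1)/p\rceil=\lfloor d/p\rfloor+1$ for $j\le p$. For $p<j\le c$, let $m_j=1$ and $n_j=\tau_j=0$. The $m_j$ sum to at most $c+d=B$. Increase $m_1$ until they sum to $B$. Define
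$$r_j=(k-1)m_j+An_j+\tau_j>0,\qquad \ell=1+\sum_{j=1}^c r_j .$$
Create an item of size $1+A+x_i$ for each token, and add items of size $1$ until there are $(k-1)B$ items. These *small* items have total size $\ell-1$. For each $j\le c$, add an *anchor* of size $m_j\ell-r_j>0$. We now have $N$ items, and $W=B\ell$.

Given a solution, combine anchor $j$, the tokens of part $j$, and $(k-1)m_j-n_j\ge0$ unit items. This gives $c$ groups.

Conversely, consider a partition into $c$ groups. Every group has size at least $\ell$ and hence contains an anchor, so it contains exactly one. Let the small items in the group of anchor $j$ have total size $\rho$. The size of the group is a multiple of $\ell$, and $\rho,r_j\in[0,\ell)$. Hence $\rho=r_j$, the order is $m_j$, and the group has $(k-1)m_j$ small items.

If these include $n$ tokens with sum $\xi$, then $An+\xi=An_j+\tau_j$. Since $|\xi-\tau_j|<A$, we obtain $n=n_j$ and $\xi=\tau_j$. Lemma 3.1 completes the proof. ∎

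We need two encodings of 3DM. The first uses two large parts. The second spreads the instance over many parts of any prescribed capacity, with only a constant-factor loss.

**Lemma 4.4.** *3DM reduces in polynomial time to Target Partition with two targets, both of quota $\mu$.*

*Proof.* Use the weights $w(T)$ and $\mu$ zeros as tokens, and the targets $w^*$ and $\sum_Tw(T)-w^*$. ∎

**Lemma 4.5.** *For any given integer $b\ge1$, 3DM reduces in polynomial time to Target Partition with $3\lceil\mu/b\rceil$ targets, each of quota at most $2b$.*

*Proof.* We pass through an edge-coloring problem with three colors, in the spirit of [EIS76]. Take distinct unit vectors $e_v$ for the elements, $e_T$ for the triples, and $f_\gamma$ for the colors $\gamma\in\mathbb Z_3$. Each triple $T$ has six tokens:
$$e_v-e_T\quad(v\in T),\qquad e_T+f_\gamma\quad(\gamma\in\mathbb Z_3).$$
An element $v\in U_i$ that lies in $\deg v$ triples issues one *demand* $e_v+f_i$ and $\deg v-1$ demands $e_v+f_{i+1}$. There are $|U_\gamma|+(\mu-|U_{\gamma-1}|)=\mu$ demands of each color $\gamma$, and the demands have the same sum as the tokens.

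Divide the demands of each color arbitrarily into $\lceil\mu/b\rceil$ nonempty batches of at most $b$ demands. The target of a batch is the sum of its demands, and its quota is twice their number. By Observation 4.2 with $Q=7\mu+1$, replacing the unit vectors by distinct powers of $Q$ does not change the solutions.

Suppose that there is a perfect matching. For $v\in T\cap U_i$, pair $e_v-e_T$ with $e_T+f_i$ if $T$ is in the matching, and with $e_T+f_{i+1}$ otherwise. This uses every token once, and the sums of the pairs are exactly the demands.

Conversely, take a solution and give each token the color of its batch. We inspect the three kinds of coordinates.

- The $f$-coordinates of all tokens are nonnegative, so $e_T+f_\gamma$ has color $\gamma$.
- Coordinate $e_T$ sums to zero within each color, so the three tokens $e_v-e_T$ of $T$ have distinct colors.
- For $v\in U_i$, coordinate $e_v$ shows that exactly one token $e_v-e_T$ has color $i$, and that the others have color $i+1$.

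Fix $T$, and write the color of the token of its element in $U_i$ as $i+\eta_i$ with $\eta_i\in\{0,1\}$. Since the three colors are distinct, $\eta_i=1$ implies $\eta_{i+1}=1$. Thus $\eta_0=\eta_1=\eta_2$. By the last item above, the triples for which this common value is $0$ form a perfect matching. ∎

### 4.2 Analysis

*Proof of the reduction in Theorem 1.3(c).* Since $E_0>0$, we have $c\ge2$. Lemma 4.1 gives a 3DM instance with $\mu\le E_0/40$. Lemmas 4.4 and 4.3 embed it in the given shape whenever
$$\mu\le(k-1)(d+1)/2.\tag{1}$$
For $k=2$, this holds because $E_0=d$. For $k\ge3$ and $d+1\ge B/2$, it holds because the right-hand side is at least $kB/6\ge N/6$.

In the remaining case, $k\ge3$ and $c>B/2+1>2$. Let $b=\lfloor(k-1)/2\rfloor\ge k/4$. Then
$$b\lfloor c/3\rfloor\ge\frac k4\cdot\frac c5\ge\frac{kB}{40}\ge\frac N{40}\ge\mu .$$
Lemma 4.5 therefore produces at most $c$ targets with quotas at most $k-1$, and Lemma 4.3 applies. All numbers have $N^{O(1)}$ bits. ∎

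## 5 Lower Bounds with Rounded Loads

Let $k=2$. In a divisible instance, two items that fill a bin can always be packed together, and this is what gave the exponent $d$. We now build an instance in which many pairs fill a bin of load $\ell-1$, but some of them must be separated to serve the bins of load $\ell$. Each choice of a separated pair carries logarithmically many bits.

An instance of *List Circulation* is a directed multigraph without loops or isolated nodes. It has $\nu$ nodes and arcs $1,\dots,q$, where $q\ge1$, and each arc $a$ has a finite set $L_a\subset\mathbb Z$. The task is to choose values $\sigma_a\in L_a$ so that inflow equals outflow at every node. Let $\Lambda=\sum_a|L_a|$, and let $S\ge1$ bound the absolute values of all list entries.

**Lemma 5.1.** *Suppose that $k=2$, $d\ge2q-\nu$, and $c\ge\Lambda+\nu$. In time polynomial in $N$ and $\log S$, one can construct an instance of shape $(N,B)$ with $W=O(N^2S(q+2)^q)$ such that $\mathrm{OPT}=2$ exactly if the List Circulation instance is solvable.*

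### 5.1 The Construction

Let $Q=q+2$. For each arc $a$ and each $\sigma\in L_a$, create a pair of tokens. The *plus token* has code $Q^{a-1}+\sigma Q^q$, and the *minus token* has the negative of that code. By Observation 4.2, these $2\Lambda$ codes are distinct and nonzero. Add pairs of tokens with code $0$ until there are $c+q-\nu$ pairs.

Let $\chi_{v,a}$ be $1$ if arc $a$ leaves node $v$, $-1$ if it enters $v$, and $0$ otherwise. Put
$$n_v=\sum_a|\chi_{v,a}|,\qquad \tau_v=\sum_a\chi_{v,a}Q^{a-1}.$$
Let $A$ be one plus the sum of the absolute values of all codes and all $\tau_v$, and let $\ell=4A-1$. The instance has the following items, all of positive size:

- for each token with code $x$, an item of size $2(A-x)-1$;
- for each node $v$, an *anchor* of size $2(n_vA+\tau_v)$;
- $d-2q+\nu$ *fillers* of size $\ell$.

There are $2(c+q-\nu)+\nu+(d-2q+\nu)=2c+d=N$ items.

### 5.2 Analysis

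Define the *slack* of a set $G$ of items by $\operatorname{sl}(G)=(|G|-1)\ell-s(G)$. If $G$ contains $n$ tokens with code sum $\xi$, the anchors of a node set $V$, and any number of fillers, then
$$\operatorname{sl}(G)=2(nA+\xi)-2\sum_{v\in V}(n_vA+\tau_v)+(|V|-1)\ell.\tag{2}$$
Apply (2) to the set of all items, using $\sum_vn_v=2q$ and $\sum_v\tau_v=0$. Its slack is $(\ell+1)(c-\nu)+(\nu-1)\ell$. Since $N-c=B$, this gives
$$W=B\ell-(c-\nu).\tag{3}$$
As $0\le c-\nu<B$, we indeed have $\ell=\lceil W/B\rceil$. The groups are therefore the sets with $|G|\ge2$ and $0\le\operatorname{sl}(G)\le|G|-1$.

**Observation 5.2.** *In every partition into $c$ groups, the anchors lie in different groups. The group of anchor $v$ has $n_v$ tokens with code sum $\tau_v$. Every other group has two tokens with code sum $0$.*

*Proof.* By (3), the slacks of the groups sum to $c-\nu$. At least $c-\nu$ groups have no anchor. By (2), their slacks are odd, and hence at least $1$. All slacks are nonnegative, so there are exactly $c-\nu$ such groups, each of slack $1$. The other $\nu$ groups have one anchor each and slack $0$.

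For the first kind, (2) gives $nA+\xi=2A$. For the second, it gives $nA+\xi=n_vA+\tau_v$. The claim follows from $|\xi|+|\tau_v|<A$. ∎

*Proof of Lemma 5.1.* Suppose that a circulation is given. For each arc $a$, put the plus token of $(a,\sigma_a)$ with the anchor of its tail, and the minus token with the anchor of its head. Add all fillers to one anchor. By flow conservation and (2), this gives $\nu$ groups of slack $0$. The remaining $c-\nu$ pairs are groups of slack $1$. Hence $\mathrm{OPT}=2$ by Lemma 3.1.

Conversely, consider a partition into $c$ groups, and the group of anchor $v$. Let $\lambda_a$ be its number of plus tokens of arc $a$ minus its number of minus tokens of arc $a$. Let $F$ be the sum of the values $\sigma$ of its plus tokens minus the corresponding sum for its minus tokens. Observation 5.2 gives
$$\sum_a(\lambda_a-\chi_{v,a})Q^{a-1}+FQ^q=0,\qquad|\lambda_a-\chi_{v,a}|\le n_v+1<Q .$$
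By Observation 4.2, $\lambda_a=\chi_{v,a}$ for all $a$, and $F=0$. The group has only $n_v$ tokens. These must be one plus token for each outgoing arc and one minus token for each incoming arc.

Thus exactly two tokens of each arc $a$ lie with anchors. A token with nonzero code in a group without an anchor lies with its own partner, by Observation 5.2. The two anchored tokens of $a$ are therefore partners, and have a common value $\sigma_a\in L_a$. The equations $F=0$ say that these values form a circulation.

Finally, $W\le4NA$ and $A=O(NSQ^q)$. ∎

*Proof of Theorem 1.3(b).* For $k\ge3$, we have $E=E_0$, and Section 4 applies. Let $k=2$, so that $c\ge2$ and $d\ge1$. Lemma 4.1 gives a 3DM instance with $\mu\le E/40$. If $N\le16d$, then $E\le5d$ and (1) holds, so we are done.

If $d=1$, then $\mu\le\log(2N)$, and we solve the 3DM instance exhaustively. We then apply Lemma 4.3 to two zero tokens with quotas $1,1$, using the targets $0,0$ for a yes-instance and $1,-1$ for a no-instance.

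Now let $d\ge2$ and $N>16d$. We enumerate partial solutions in blocks, as in the lower bound for $k$-SUM in [PW10]. Put $r=\lfloor d/2\rfloor\ge d/3$ and $b=\lfloor\log(N/(2d))\rfloor$. Since $\log(2N/d)>5$, we have
$$b\ge\log(2N/d)-3\ge\tfrac25\log(2N/d),\qquad\text{so}\qquad rb\ge\tfrac2{15}E\ge\mu .$$
Divide the triples into $r$ possibly empty blocks of at most $b$ triples. Take two nodes. For each block, add an arc from the first node to the second, whose list consists of the subset sums of the weights $w(T)$ in that block. Add one reverse arc with list $\{w^*\}$. A circulation exists exactly if there is a perfect matching.

Here $2q-\nu=2r\le d$. Moreover, since $N>16d\ge32$,
$$\Lambda+\nu\le r2^b+3\le N/4+3\le(N-d)/2=c .$$
All list entries have $N^{O(1)}$ bits, so Lemma 5.1 completes the proof. ∎

## 6 Lower Bounds with Polynomially Bounded Sizes

We use two published results.

- Bin Packing with unary sizes and capacity is W[1]-hard when parameterized by the number of bins [JKMS13].
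- Numerical Matching with Target Sums is strongly NP-complete [GJ79, problem SP17]. Given three lists $(x_i)$, $(y_i)$, $(t_i)$ of $r$ positive integers each, it asks whether the first two lists can be paired so that the $i$-th pair has sum $t_i$.

*Proof of Theorem 1.4(b).* We translate the clique instance in three ways and show that one translation fits the given shape.

**Few targets.** The first result gives an equivalent Bin Packing instance with $p$ bins of capacity $T$, where $p$ is bounded by a computable function of $h$. We may assume that its total size is at most $pT$, since otherwise we can substitute a fixed no-instance with this property. Add ones until the total size is $pT$, and then zeros until there are $pT$ numbers. This is an equivalent Target Partition instance with $p$ targets, each of value $T$ and quota $T$.

**Small quotas.** The second result gives an equivalent Target Partition instance with $r$ targets of quota $2$. Use the tokens $(x_i,1)$ and $(y_i,-1)$ and the targets $(t_i,0)$, encoded by Observation 4.2.

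**A circulation.** Number the vertices $1,\dots,n$, and use the standard convexity encoding $\varphi(u)=u+(hn+1)u^2$. Take a hub $o$, a node for each $i\le h$, and a node for each two-element set $\{i,j\}\subseteq\{1,\dots,h\}$. Add the following $q=h+3\binom h2$ arcs:

- $o\to i$, whose list consists of $(h-1)\varphi(u)$ for all vertices $u$;
- $i\to\{i,j\}$, whose list consists of $\varphi(u)$ for all vertices $u$;
- $\{i,j\}\to o$, whose list consists of $\varphi(u)+\varphi(v)$ for all edges $uv$.

A clique $u_1,\dots,u_h$ gives a circulation by choosing $u_i$ on all arcs at node $i$, and the edge $u_iu_j$ on the arc leaving $\{i,j\}$.

Conversely, suppose that a circulation chooses $u_i$ on $o\to i$ and $u_{ij}$ on $i\to\{i,j\}$. By Observation 4.2, conservation at $i$ gives $\sum_ju_{ij}=(h-1)u_i$ and $\sum_ju_{ij}^2=(h-1)u_i^2$. Hence $\sum_j(u_{ij}-u_i)^2=0$. Conservation at $\{i,j\}$ then shows that $u_i,u_j$ have the same sum and the same sum of squares as the ends of some edge. They are therefore the ends of that edge, and the $u_i$ form a clique.

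**Choosing a translation.** There is a bound $M=g(h)n^{C_0}$, with $g$ computable, on the time needed for all three translations, on their lengths in unary, and on $pT$, $r$, $\Lambda+\nu$, and $(q+2)^q$. Choose $f$ and $C$ so that the hypotheses of the theorem imply $\kappa\ge\max\{p,2q\}$ and $N\ge2M^2$.

If $(k-1)(d+1)\ge M$, then $T\le(k-1)(d+1)/p$ and $p\le c$. Lemma 4.3 embeds the first translation.

Otherwise, $k\le M$ and $(k-1)d<M$, so $c=(N-(k-1)d)/k\ge M$. If $k\ge3$, Lemma 4.3 embeds the second translation. If $k=2$, then $d\ge\kappa\ge2q$, and Lemma 5.1 embeds the third. In all cases, both $W$ and the construction time are $N^{O(1)}$. ∎

## 7 Concluding Remarks

Linear-time exact solvability extends from the range $N\le B$ of [BFK+26] to all shapes with $B\mid N-1$. Polynomial time extends further, to the shapes with $E=O(\log N)$. Apart from finitely many, these additional shapes have $N=2B-d$ with $d\ge0$ bounded. Under ETH, Corollary 1.5 shows that exact algorithms cannot go beyond this along regular sequences of shapes.

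Two quantitative questions remain open. We have not determined the constant factors in the exponents. For small sizes, we have shown that the degree of a pseudo-polynomial algorithm must grow with $\kappa$ under ETH, but not that it must grow linearly for every shape. The techniques of [BDW26] may help when $\kappa=c-1$.
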